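# Solvability of the Delay Lyapunov Equation for Neutral Systems with Arbitrary Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation defining the Lyapunov matrix of a linear system of retarded or neutral type. The delays are given by arbitrary finite matrix measures on a bounded interval, the neutral measure having no mass at zero. No stability is assumed. The equation has at most one continuous solution exactly when no two characteristic roots sum to zero. It has a solution with locally quadratic Fourier decay for every weight exactly when the sums of two roots are bounded away from zero, and this solution is given by an integral plus a residue series. The decay requirement can be dropped for finitely many commensurate neutral delays, but not for any pair of incommensurate ones. We also compute the dimension of the homogeneous solution space. When only finitely many pairs of roots are nearly opposite, as in every retarded system, we determine all weights for which a solution exists.

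## I. Introduction

The subject of this paper is the time-delay system

$$
\frac{d}{dt}\Big[x(t)-\int N(da)\,x(t-a)\Big]=\int A(da)\,x(t-a). \tag{1}
$$

Here $N$ and $A$ are finite real $n\times n$ matrix measures on $[0,h]$, with $h>0$ and $N(\{0\})=0$. The system is retarded if $N=0$. Put $D=I\delta-N$, where $\delta$ is the unit mass at zero. For a real symmetric weight $Q$, a Lyapunov matrix is a continuous $P:[-h,h]\to\mathbb R^{n\times n}$ satisfying the following delay differential equation with coupling conditions (DDEc):

$$
\frac{d}{d\tau}\int P(\tau-a)D(da)=\int P(\tau-a)A(da),\qquad 0<\tau<h, \tag{2a}
$$

$$
P(-\tau)=P(\tau)^\top, \tag{2b}
$$

$$
-Q=\iint\big[D(da)^\top P(a-b)A(db)+A(da)^\top P(a-b)D(db)\big]. \tag{2c}
$$

If the fundamental matrix $\Phi$ of (1) decays exponentially, then $P(\tau)=\int_0^\infty\Phi(t)^\top Q\Phi(t+\tau)\,dt$ solves (2). This matrix is the kernel from which the quadratic cost $\int_0^\infty x^\top Qx\,dt$ is computed [2].

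Gumussoy and Abu-Khalaf [1] treat the case

$$
N=0,\qquad A(da)=A_0\delta(da)+A_1\delta_h(da)+C_de^{-A_da}B_d\,da. \tag{3}
$$

They prove that (2), and an auxiliary boundary value problem which they call the ODEc, are uniquely solvable for all $Q$ if and only if no two characteristic roots sum to zero. We extend this theorem to every system (1), and we describe what happens when its hypothesis fails.

1. *Uniqueness.* We give the dimension of the homogeneous solution space for every system (1). It is zero exactly when the condition of [1] holds.
2. *Existence for all weights.* A regular solution (Definition 1) exists for every $Q$ exactly when the sums of two roots are bounded away from zero. If $N$ has no singular continuous part, regularity may be replaced by bounded variation of the derivative. If $N$ consists of finitely many commensurate point masses, it may be omitted. Examples show that both refinements fail for general $N$.
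3. *Existence for one weight.* If only finitely many pairs of roots are nearly opposite, explicit linear conditions on $Q$ decide solvability.

Section II reviews earlier work and fixes notation. Section III proves these results, first for an auxiliary system and then for the DDEc. Section IV gives the solution formula, the consequences for the ODEc, and the examples. Section V concludes.

## II. Background

### A. Origins of the Problem

For retarded systems, the role of opposite roots goes back to Huang [3], and the existence and uniqueness theory is presented by Kharitonov [2]. Boundary value problems for exponential and piecewise constant kernels are analyzed in [1] and by Aliseyko [4], [5]. Aleksandrova and Velázquez [6] recently proved the corresponding criterion for periodic retarded systems.

Less is known for neutral systems. With a single neutral delay, a unique Lyapunov matrix exists exactly when the sums of two roots are bounded away from zero [2, Ch. 6]; see [7] for exponential kernels. Egorov [8] obtained a criterion for two delays under an additional constraint. These are the closest results, and we know of none covering arbitrary neutral delays. The difficulty is that (1) may have infinitely many unstable roots interlaced with the reflections of stable ones, while no finite-dimensional reduction is available.

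Several ideas below are borrowed. The symmetrization in Section III-B follows [1], [2]. An identity of the form (8) appears for retarded systems in [9, Thm. 12]. Descriptions of kernels and ranges through common zeros are familiar from Sylvester's equation and from continuous resultants [10], [11]. Solving a Bézout equation smoothly and taking its $\bar\partial$ derivative is a device from the corona problem [12].

### B. Notation

Convolution of matrix distributions preserves the order of the factors. We write

$$
\hat T(s)=\int e^{-st}T(dt),\qquad T^\sharp(t)=T(-t)^\top,\qquad \langle s\rangle=1+|s|,
$$

so that $(S*T)^\sharp=T^\sharp*S^\sharp$. A prime denotes a derivative, $H$ is the Heaviside function, and a test function is an element of $C_c^\infty(\mathbb R)$. Matrices carry the spectral norm. Set

$$
\Delta=D'-A,\qquad M=\hat\Delta,\qquad M^\sharp(s)=M(-s)^\top,\qquad d=\det M.
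$$

The spectrum $\Lambda$ is the zero set of $d$, and $\Lambda_0=\Lambda\cap(-\Lambda)$. Both $M$ and $M'$ are $O(\langle s\rangle)$ in every vertical strip.

Since $N(\{0\})=0$, we can fix $\gamma>0$ with

$$
\int e^{-\gamma a}|N|(da)+\gamma^{-1}\int|A|(da)\le\tfrac12. \tag{4}
$$

Put $\beta=\gamma+1$. The fundamental matrix is $\Phi=H*\sum_{k\ge0}(N+H*A)^{*k}$. It vanishes for $t<0$ and satisfies $\Phi*\Delta=\Delta*\Phi=I\delta$. By (4),

$$
\|\Phi(t)\|\le2e^{\gamma t},\qquad \int e^{-\gamma t}|\Phi'|(dt)\le2,\qquad \|M(s)^{-1}\|\le 2/|s|\quad(\operatorname{Re}s\ge\gamma).
$$

In particular, $\Lambda\subset\{\operatorname{Re}s<\gamma\}$.

Near any $\lambda\in\mathbb C$ there is a local Smith form [13]

$$
M(s)=G_\lambda(s)\operatorname{diag}\big((s-\lambda)^{p_1(\lambda)},\dots,(s-\lambda)^{p_n(\lambda)}\big)\tilde G_\lambda(s),
$$

with $G_\lambda,\tilde G_\lambda$ holomorphic and invertible. The integers $p_i(\lambda)\ge0$ are the partial multiplicities.

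Let $\mathcal E_\lambda$ be the space of functions $e^{\lambda\tau}\Pi(\tau)$, with $\Pi$ a complex $n\times n$ matrix polynomial. A holomorphic germ $G$ at $\lambda$ acts on $\mathcal E_\lambda$, from either side, as $G(\partial)$ through its Taylor series. Convolution with a compactly supported $T$ acts as $\hat T(\partial)$.

## III. Main Result

### A. Auxiliary System with Split-Boundary Conditions (AUXc)

For any real matrix $Q$, the AUXc asks for a continuous $Z:[-h,h]\to\mathbb R^{n\times n}$ such that

$$
(Z*D)'=Z*A\quad\text{on }(0,h), \tag{5a}
$$

$$
(D^\sharp*Z)'=-A^\sharp*Z\quad\text{on }(-h,0), \tag{5b}
$$

$$
-Q=(D^\sharp*Z*A+A^\sharp*Z*D)(0). \tag{5c}
$$

In the case (3), put $\Omega_1(\tau)=Z(\tau)$ and $\Omega_2(\tau)=Z(\tau-h)$ for $0\le\tau\le h$. Then (5) is the collapsed form of the ODEc in [1, Lemma 1], and the other four unknowns of the ODEc are integrals of these two. The solutions of the two problems are therefore in linear bijection.

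**Lemma 1.** *Restriction to $[-h,h]$ is a bijection from the continuous real solutions on $\mathbb R$ of*

$$
Z*\Delta=\Phi^\sharp Q,\qquad \Delta^\sharp*Z=Q\Phi \tag{6}
$$

*onto the solutions of (5). They satisfy $Z(\tau)=O(e^{\gamma|\tau|})$. If $Z'$ is a function of bounded variation on $[-h,h]$, then $Z''$ is a locally finite measure on $\mathbb R$.*

*Proof.* Fix $Z$ on $[-h,0]$. On any interval $(0,t_1)$ with $t_1\le\infty$, equation (5a) is equivalent to

$$
Z(\tau)=(Z*D)(0)+(Z*N)(\tau)+\int_0^\tau(Z*A)(t)\,dt.
$$

By (4), the right side is a contraction on continuous continuations, in the norm $\sup e^{-\gamma\tau}\|Z(\tau)\|$. Moreover, (5b) for $Z$ is (5a) for $Z^\sharp$. Hence a solution of (5a) and (5b) has a unique continuous extension with

$$
Z*\Delta=0\ \text{ on }(0,\infty),\qquad \Delta^\sharp*Z=0\ \text{ on }(-\infty,0), \tag{7}
$$

and this extension is $O(e^{\gamma|\tau|})$.

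For any continuous $Z$ satisfying (7), the distribution $T=\Delta^\sharp*Z*\Delta$ is supported in $(-\infty,0]\cap[0,\infty)=\{0\}$. Introduce the continuous functions

$$
\Gamma=D^\sharp*Z*D,\qquad \Gamma_+=D^\sharp*Z*A,\qquad \Gamma_-=A^\sharp*Z*D.
$$

Expanding gives $T=(\Gamma_+-\Gamma_--\Gamma')'+A^\sharp*Z*A$. By (7), $\Gamma'=\Gamma_+$ on $(0,\infty)$ and $\Gamma'=-\Gamma_-$ on $(-\infty,0)$. The bracket is thus the function equal to $-\Gamma_-$ for $\tau>0$ and to $\Gamma_+$ for $\tau<0$. Its jump gives $T=-(\Gamma_+(0)+\Gamma_-(0))\delta$. So (5c) is equivalent to $T=Q\delta$.

Convolving $T=Q\delta$ with $\Phi^\sharp$ on the left, or with $\Phi$ on the right, yields (6). Associativity holds because in each case all supports lie in one half-line. Conversely, (6) implies (7) and $T=Q\delta$.

For the last claim, choose a compactly supported $\zeta$ that equals $Z$ on $[-h,0]$ and has a derivative of bounded variation. The function $Z_1=(Z-\zeta)H$ is continuous and satisfies $Z_1*\Delta=G$, where $G=-(\zeta*\Delta)H$. No mass appears at zero, because $Z_1*D$ is continuous. Since $G$ has bounded variation, $Z_1''=G'*\Phi'$ is a locally finite measure. Hence so is $Z''$ on $(-h,\infty)$. Apply the same argument to $Z^\sharp$. ∎

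From now on, solutions are identified with their extensions.

**Definition 1.** A solution $Z$ is *regular* if $\widehat{\varphi Z}(i\omega)=O(\langle\omega\rangle^{-2})$ for every test function $\varphi$. It is a *BV solution* if $Z'$ is a function of bounded variation on $[-h,h]$.

By Lemma 1, BV solutions are regular. The BV class is natural here, because $P''$ enters the cost functional of a neutral system [2, Ch. 6].

**Lemma 2.** *If $Z$ solves (5), there are compactly supported distributions $X,Y$ with*

$$
\Delta^\sharp*X+Y*\Delta=Q\delta,\qquad\text{that is,}\qquad M^\sharp\hat X+\hat YM=Q. \tag{8}
$$

*Both have the form $f'+f_0$ with $f,f_0$ continuous and compactly supported. In vertical strips $\hat X=O(\langle s\rangle)$, and $\hat X=O(\langle s\rangle^{-1})$ if $Z$ is regular. If $Z$ is a BV solution, then $X'$ and $Y'$ are finite measures.*

*Proof.* Take a smooth $\kappa$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put

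$$
X=(\kappa Z)*\Delta,\qquad Y=\Delta^\sharp*((1-\kappa)Z).
$$

By (7) these have compact support, and $\Delta^\sharp*Z*\Delta=Q\delta$ gives (8).

Choose test functions $\varphi_1=1$ near $\operatorname{supp}X$ and $\varphi_2=1$ near $\operatorname{supp}\varphi_1+[-h,0]$. Then $X=\varphi_1T$ with $T=(\varphi_2\kappa Z)*\Delta$, and $Y$ has a similar representation. This gives the stated form of $X$ and $Y$, the first bound, and the last claim.

If $Z$ is regular, then $\hat T(i\omega)=O(\langle\omega\rangle^{-1})$. The second bound follows from

$$
\hat X(s)=\frac1{2\pi}\int\hat\varphi_1(s-i\omega)\hat T(i\omega)\,d\omega,
$$

the rapid decay of $\hat\varphi_1$ in strips, and $\langle s\rangle\le\langle s-i\omega\rangle\langle\omega\rangle$. ∎

**Lemma 3.** *For each $r>0$ there are $c,C>0$ such that*

$$
|d(s)|\ge c\langle s\rangle^n,\qquad \|M(s)^{-1}\|\le C\langle s\rangle^{-1}
$$

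*whenever $|\operatorname{Re}s|\le\beta$ and $\operatorname{dist}(s,\Lambda)\ge r$. Moreover, there is $m_0$ such that every unit disc centered in $|\operatorname{Re}s|\le\beta$ contains at most $m_0$ roots.*

*Proof.* The entire functions $f_\omega(z)=d(z+i\omega)/\langle\omega\rangle^n$, $\omega\in\mathbb R$, are uniformly bounded on compact sets. Also $\inf_\omega|f_\omega(\gamma)|>0$, because $|d(s)|\ge(|s|/2)^n$ on $\operatorname{Re}s=\gamma$. They therefore form a normal family, none of whose limits vanishes identically.

Hurwitz's theorem now bounds the number of zeros of $f_\omega$ in $|z|\le\beta+1$, uniformly in $\omega$. It also shows that $d(s_k)/\langle s_k\rangle^n\to0$ with $|\operatorname{Re}s_k|\le\beta$ forces $\operatorname{dist}(s_k,\Lambda)\to0$. The bound on $M^{-1}$ follows from Cramer's rule. ∎

Define

$$
\nu(\lambda)=\sum_{i,j=1}^n\min\{p_i(-\lambda),p_j(\lambda)\},\qquad \nu=\sum_{\lambda\in\Lambda_0}\nu(\lambda)\le\infty,
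$$

$$
\mathcal W_\lambda=\{W\in\mathcal E_\lambda:\ \Delta*W=0,\ W*\Delta^\sharp=0\}.
$$

**Lemma 4.** *Let $\lambda\in\mathbb C$.*

*(i) The solutions in $\mathcal E_\lambda$ of $Z*\Delta=0=\Delta^\sharp*Z$ form a space of complex dimension $\nu(\lambda)$.*

*(ii) The equation $M^\sharp U+VM=Q$ has a solution $U,V$ holomorphic near $\lambda$ if and only if $\operatorname{tr}(QW(0))=0$ for all $W\in\mathcal W_\lambda$.*

*Proof.* (i) Put $G^\sharp(s)=G(-s)^\top$. The substitution

$$
\tilde Z=(G_{-\lambda})^\sharp(\partial)\,Z\,G_\lambda(\partial) \tag{9}
$$

is a bijection of $\mathcal E_\lambda$. It turns the two equations into

$$
(\partial-\lambda)^{p_j(\lambda)}\tilde Z_{ij}=0=(\partial-\lambda)^{p_i(-\lambda)}\tilde Z_{ij}.
$$

Counting the solutions entry by entry gives $\nu(\lambda)$.

(ii) The space $\mathcal J$ of germs $M^\sharp U+VM$ contains all multiples of $d$, hence all germs vanishing at $\lambda$ to sufficiently high order. So $\mathcal J$ is the common kernel of those linear functionals that annihilate it and depend on finitely many Taylor coefficients.

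The functionals depending on finitely many coefficients are exactly $G\mapsto\operatorname{tr}(G(\partial)W)(0)$ with $W\in\mathcal E_\lambda$. Such a functional annihilates all $VM$ if and only if $\Delta*W=0$. By cyclicity of the trace, it annihilates all $M^\sharp U$ if and only if $W*\Delta^\sharp=0$. Its value on the constant $Q$ is $\operatorname{tr}(QW(0))$. ∎

**Definition 2.** The *spectrum condition* is $\Lambda_0=\emptyset$. The spectrum is *separated* if $\Lambda_0$ is finite and the nonzero sums $\lambda+\mu$, with $\lambda,\mu\in\Lambda$, are bounded away from zero. The *uniform spectrum condition* is the conjunction of the two:

$$
\inf_{\lambda,\mu\in\Lambda}|\lambda+\mu|>0.
$$

If some half-plane $\operatorname{Re}s\ge-\varepsilon$ contains finitely many roots, then only finitely many pairs have $|\lambda+\mu|<\varepsilon$, and the spectrum is separated. This is the case for every retarded system.

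**Lemma 5.** *Suppose that the spectrum is separated and that*

$$
\operatorname{tr}(QW(0))=0\qquad\text{for all }\lambda\in\Lambda_0,\ W\in\mathcal W_\lambda. \tag{10}
$$

*Then (5) has a regular solution.*

*Proof.* For each $\lambda\in\Lambda_0$ take $U_\lambda,V_\lambda$ from Lemma 4(ii). Choose $0<r<1/8$ so that these are holomorphic in $|s-\lambda|<4r$ and every nonzero sum of two roots has modulus above $8r$. The sets

$$
L_+=(\Lambda\setminus\Lambda_0)\cup\{\operatorname{Re}s\le-\beta\},\qquad L_-=-L_+,\qquad \{\lambda\}\quad(\lambda\in\Lambda_0)
$$

are then at mutual distances at least $8r$.

Take smooth functions $\chi_+,\chi_-,\chi_\lambda$ with sum $1$, bounded together with their gradients. We require each to equal $1$ on the $r$-neighborhood of its own set and $0$ on the $r$-neighborhoods of the others, and we require $\operatorname{supp}\chi_\lambda\subset\{|s-\lambda|<4r\}$. For example, obtain $\chi_+$ and $\chi_\lambda$ by mollifying the indicators of the $2r$-neighborhoods at radius $r/2$, and let $\chi_-$ be the remainder. Define

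$$
U=\chi_+(M^\sharp)^{-1}Q+\sum_{\lambda\in\Lambda_0}\chi_\lambda U_\lambda,\qquad V=\chi_-QM^{-1}+\sum_{\lambda\in\Lambda_0}\chi_\lambda V_\lambda.
$$

These functions are smooth on $\mathbb C$ and satisfy $M^\sharp U+VM=Q$. By Lemma 3 they are bounded in $|\operatorname{Re}s|\le\beta$. They are holomorphic outside

$$
S=\{s:\ |\operatorname{Re}s|\le\beta,\ \operatorname{dist}(s,\Lambda\cup-\Lambda)\ge r\}.
$$

Write $s=\sigma+i\omega$ and $\bar\partial=(\partial_\sigma+i\partial_\omega)/2$. Put $K=(\bar\partial U)M^{-1}$ on $S$ and $K=0$ elsewhere. Differentiating $M^\sharp U+VM=Q$ and using Lemma 3 gives

$$
KM=\bar\partial U,\qquad M^\sharp K=-\bar\partial V,\qquad K=O(\langle s\rangle^{-2}).
$$

Consequently,

$$
Z(\tau)=-\frac1\pi\iint K(s)e^{s\tau}\,d\sigma\,d\omega \tag{11}
$$

is continuous. For a test function $\varphi$,

$$
\widehat{\varphi Z}(i\xi)=-\frac1\pi\iint K(s)\hat\varphi(i\xi-s)\,d\sigma\,d\omega=O(\langle\xi\rangle^{-2}).
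$$

To verify (6), let $\psi(s)=\hat\varphi(-s)$, which is entire and decays rapidly in strips. On $\operatorname{Re}s=-\beta$ we have $U=(M^\sharp)^{-1}Q$ and $V=0$. On $\operatorname{Re}s=\beta$ we have $U=0$ and $V=QM^{-1}$. Green's formula on the strip, followed by Parseval's identity, gives

$$
\int(Z*\Delta)\varphi=-\frac1\pi\iint\bar\partial(U\psi)=\frac1{2\pi}\int_{\operatorname{Re}s=-\beta}(M^\sharp)^{-1}Q\,\psi\,d\omega=\int\Phi^\sharp Q\,\varphi,
$$

$$
\int(\Delta^\sharp*Z)\varphi=\frac1\pi\iint\bar\partial(V\psi)=\frac1{2\pi}\int_{\operatorname{Re}s=\beta}QM^{-1}\psi\,d\omega=\int Q\Phi\,\varphi.
$$

The left sides are distributional pairings. Since (6) has real data, $\operatorname{Re}Z$ is the required solution. ∎

**Lemma 6.** *If the spectrum is separated and $N$ has no singular continuous part, then every solution of (5) is a BV solution.*

*Proof.* Write $D=D_p+D_a$, with $D_p$ discrete and $D_a$ absolutely continuous. Let $\eta=\det D_p$, the determinant being taken with respect to convolution.

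By separation there is $r>0$ such that, for large $|s|$, at least one of $\pm s$ is at distance at least $r$ from $\Lambda$. By the Riemann–Lebesgue lemma, $d(s)/s^n-\hat\eta(s)\to0$ uniformly as $|s|\to\infty$ in $|\operatorname{Re}s|\le\beta$. Lemma 3 therefore gives

$$
|\hat\eta(s)|+|\hat\eta(-s)|\ge c>0\qquad\text{for }|\operatorname{Re}s|\le\beta\text{ and }|s|\text{ large}. \tag{12}
$$

Consider the Banach algebra of discrete complex measures with finite norm $\|m\|_+=\int e^{\beta|t|}|m|(dt)$. For a character $\Psi$, the map $t\mapsto\log|\Psi(\delta_t)|$ is additive and at most $\beta|t|$, hence linear. Thus $\Psi(\delta_t)=e^{-\sigma t}\xi(t)$, where $|\sigma|\le\beta$ and $\xi$ is a unimodular, possibly discontinuous, character of $\mathbb R$.

By Kronecker's theorem, $\xi$ is approximated on any finite set by $e^{-i\omega t}$ with arbitrarily large $\omega$. So (12) shows that no character annihilates both $\eta$ and $\eta^\sharp$. By Gelfand's theorem, $b_1*\eta+b_2*\eta^\sharp=\delta$ for some $b_1,b_2$ in the algebra.

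For matrix functions put $\|f\|_-=\int e^{-\beta|t|}\|f(t)\|\,dt$. Convolution with a measure $m$, on either side, increases this norm by a factor of at most $\|m\|_+$. If $\|f\|_-<\infty$, then

$$
f=b_1*(f*D_p)*\operatorname{adj}D_p+b_2*\operatorname{adj}(D_p^\sharp)*(D_p^\sharp*f),
$$

and so $\|f\|_-\le C_0(\|f*D_p\|_-+\|D_p^\sharp*f\|_-)$. Choose a matrix test function $G$ with $\|D_a-G\|_+\le1/(4C_0)$. Absorbing the error terms gives

$$
\|f\|_-\le2C_0\big(\|f*D\|_-+\|D^\sharp*f\|_-+\|f*G\|_-+\|G^\sharp*f\|_-\big). \tag{13}
$$

Let the subscript $\varepsilon$ denote mollification at radius $\varepsilon\le1$. By Lemma 1, $f=Z_\varepsilon^{(j)}$ has finite norm. For $j=1,2$, equation (6) gives

$$
f*D=Z_\varepsilon^{(j-1)}*A+(\Phi^\sharp Q)^{(j-1)}_\varepsilon,\qquad D^\sharp*f=-A^\sharp*Z_\varepsilon^{(j-1)}-(Q\Phi)^{(j-1)}_\varepsilon.
$$

Also $f*G=Z_\varepsilon*G^{(j)}$, and similarly for $G^\sharp*f$. By the bounds on $\Phi$ and $\Phi'$, inequality (13) bounds first $\|Z_\varepsilon'\|_-$ and then $\|Z_\varepsilon''\|_-$, uniformly in $\varepsilon$. Hence $Z''$ is a locally finite measure. ∎

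We can now state the main theorem. By the remark after Definition 2, its part (iii) in the case (3) contains [1, Theorem 1].

**Theorem 1.** *Consider any system (1).*

*(i) The solutions of the AUXc for $Q=0$ form a space of dimension $\nu$. In particular, there is at most one solution for each $Q$ if and only if the spectrum condition holds.*

*(ii) If the spectrum is separated, the AUXc is solvable for a given $Q$ if and only if (10) holds. All its solutions are regular.*

*(iii) The following are equivalent:*

- *(a) the uniform spectrum condition holds;*
- *(b) for every $Q$ the AUXc has exactly one solution, and this solution is regular;*
- *(c) for every symmetric $Q$ the AUXc has a regular solution.*

*If $N$ has no singular continuous part, "regular" may be replaced by "BV" in (ii) and (iii). If $N$ is a finite sum of point masses at commensurate delays, in particular if $N=0$, the regularity requirement may be omitted from (b) and (c).*

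*Proof.* (i) By Lemma 1, the solutions for $Q=0$ are those of $Z*\Delta=0=\Delta^\sharp*Z$ on $\mathbb R$. The equations are real, so we may count complex solutions. Lemma 4(i) supplies $\nu$ independent ones, which settles the case of infinite $\Lambda_0$.

Let $\Lambda_0$ be finite. Convolution with adjugates shows that the entries of a solution belong to

$$
\mathcal V=\{f\in C(\mathbb R):\ f*\det\Delta=0=f*\det\Delta^\sharp\}.
$$

Schwartz's theorem [14] states that every closed translation-invariant subspace of $C(\mathbb R)$, with the topology of locally uniform convergence, is the closed span of the functions $\tau^ke^{\lambda\tau}$ that it contains. The space $\mathcal V$ contains finitely many of these, all with $\lambda\in\Lambda_0$. Thus $Z\in\bigoplus_{\lambda\in\Lambda_0}\mathcal E_\lambda$, and each component solves the equations separately. Lemma 4(i) gives dimension $\nu$.

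(ii) Necessity follows from Lemmas 2 and 4(ii), and sufficiency from Lemma 5. By the proof of (i), two solutions differ by an exponential polynomial, so all solutions are regular.

(iii) *Sufficiency.* Parts (i) and (ii) show that (a) implies (b). Clearly (b) implies (c).

*Necessity.* Assume (c). Let $\lambda,\mu\in\Lambda$ with $|\lambda+\mu|\le1$, so that both lie in $|\operatorname{Re}s|\le\beta$. Take unit vectors $u,v$ with $M(\lambda)u=0$ and $M(\mu)v=0$. Evaluating (8) at $\lambda$ gives

$$
v^\top Qu=\big[(M(-\lambda)-M(\mu))v\big]^\top\hat X(\lambda)u. \tag{14}
$$

The first factor is $O(\langle\lambda\rangle|\lambda+\mu|)$, and $\hat X(\lambda)=O(\langle\lambda\rangle^{-1})$ by Lemma 2. Let $Q$ run through a basis of the symmetric matrices. In the Frobenius norm we obtain

$$
\|uv^\top+vu^\top\|_F\le C|\lambda+\mu|,
$$

with $C$ independent of the roots. Since $\|uv^\top+vu^\top\|_F^2=2+2|u^*v|^2\ge2$, condition (a) follows.

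*The BV statements* follow from Lemma 6 and the regularity of BV solutions.

*Commensurate delays.* Let $N$ be supported on multiples of $h_0>0$, and assume only that a solution exists for every symmetric $Q$. Identity (14) with $\mu=-\lambda$ shows that $\Lambda_0=\emptyset$.

Suppose that (a) fails. Then there are roots with $\lambda_k+\mu_k\to0$. Their real parts are bounded, and $|\lambda_k|\to\infty$ because $\Lambda$ is closed and discrete. Since $M(s)/s=\hat D(s)-\hat A(s)/s$, both $\det\hat D(\lambda_k)$ and $\det\hat D(\mu_k)$ tend to zero. As $\hat D$ has period $2\pi i/h_0$, there are a point $s_0$ and unit vectors $u,v$ with

$$
\hat D(s_0)u=0,\qquad \hat D(-s_0)v=0.
$$

Put $T=-v^\top(A^\sharp*X+Y*A)u$. At every $s_k=s_0+2\pi ik/h_0$, identity (8) reduces to $\hat T(s_k)=v^\top Qu$. The $h_0$-periodization of $e^{-s_0t}T$ is therefore

$$
(v^\top Qu)\sum_{j\in\mathbb Z}\delta_{jh_0}.
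$$

By Lemma 2 this periodization is also the derivative of a continuous function. Hence $v^\top Qu=0$ for every symmetric $Q$, which contradicts $uv^\top+vu^\top\ne0$. ∎

### B. Relation to the DDEc

Let $\nu_{\rm odd}$ be the number of odd integers among $p_1(0),\dots,p_n(0)$.

**Theorem 2.** *For every system (1), the solutions of the DDEc with $Q=0$ form a space of dimension $(\nu+\nu_{\rm odd})/2$. This is zero exactly when the spectrum condition holds. Parts (ii) and (iii) of Theorem 1, and their refinements, hold for the DDEc with $Q$ restricted to symmetric matrices.*

*Proof.* The solutions of (2) are the solutions of (5) with $Z=Z^\sharp$. If $Z$ solves (5) with weight $Q$, then $Z^\sharp$ solves it with weight $Q^\top$. For symmetric $Q$, the function $(Z+Z^\sharp)/2$ therefore solves (2), and it is regular or BV whenever $Z$ is. This transfers parts (ii) and (iii).

On the complex homogeneous solutions, the involution $\sharp$ exchanges the components in $\mathcal E_\lambda$ and $\mathcal E_{-\lambda}$. If $\nu=\infty$, its fixed space is thus infinite-dimensional. Otherwise only $\lambda=0$ contributes to its trace.

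At $\lambda=0$ the involution commutes with (9). It exchanges the off-diagonal entries of $\tilde Z$ in pairs. On the $i$th diagonal entry its trace is $\sum_{k<p_i(0)}(-1)^k$. The total trace is $\nu_{\rm odd}$, so the fixed space has dimension $(\nu+\nu_{\rm odd})/2$. ∎

## IV. Analytic Solution

Assume the uniform spectrum condition. Choose $0<r<1/8$ with $8r<\inf|\lambda+\mu|$ and $6rm_0<1$, where $m_0$ is as in Lemma 3. Because $\Lambda$ is closed under conjugation, every root has $|\operatorname{Re}\lambda|>4r$.

Let $\Lambda_u$ be the set of roots with positive real part. Divide it into *clusters* according to the connected components of its open $3r$-neighborhood. A cluster has at most $m_0$ points. Otherwise $m_0+1$ of its points would be linked by steps shorter than $6r$, and would lie in a unit disc centered at one of them.

**Theorem 3.** *Under the uniform spectrum condition, put $F=(M^\sharp)^{-1}QM^{-1}$. The solution of the AUXc, and of the DDEc when $Q$ is symmetric, is*

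$$
Z(\tau)=\frac1{2\pi}\int_{-\infty}^{\infty}F(i\omega)e^{i\omega\tau}d\omega+\sum_{\mathcal C}\sum_{\lambda\in\mathcal C}\Big(\operatorname*{Res}_{s=\lambda}-\operatorname*{Res}_{s=-\lambda}\Big)F(s)e^{s\tau}. \tag{15}
$$

*The sum over the clusters $\mathcal C$ converges absolutely and locally uniformly.*

*Proof.* Let $\chi_0(\sigma)$ be smooth, equal to $1$ for $\sigma\le-r$ and to $0$ for $\sigma\ge r$. Let $\chi_1$ be the indicator of the $2r$-neighborhood of $\Lambda_u$, mollified at radius $r/2$. Then

$$
\chi_+(s)=\chi_0(\operatorname{Re}s)+\chi_1(s)-\chi_1(-s),\qquad \chi_-=1-\chi_+
$$

meet the requirements in the proof of Lemma 5, and $K=(\bar\partial\chi_+)F$. By uniqueness, (11) is real and is the solution.

The integral of $F(s)e^{s\tau}$ along $\operatorname{Re}s=\sigma$ is independent of $\sigma\in[-r,r]$. So $\chi_0$ contributes the first term of (15). For a test function $\chi$ on $\mathbb C$ equal to $1$ near each pole in its support, the Cauchy–Pompeiu formula gives

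$$
-\frac1\pi\iint(\bar\partial\chi)Fe^{s\tau}\,d\sigma\,d\omega=\sum\operatorname{Res}Fe^{s\tau},
$$

the sum being over those poles. Apply this to each component of $\chi_1(s)$ and of $\chi_1(-s)$. The gradients of these components are uniformly bounded and supported in $S$, with at most two overlapping at any point. Since $F=O(\langle s\rangle^{-2})$ on $S$, the series converges as claimed. ∎

For retarded systems the sum is finite, and (15) is the known formula of [2], [3].

In the case (3), the ODEc is reduced in [1, Sec. IV] to a square linear system with matrix $F_1+F_2e^{Eh}$ and right side $(-\operatorname{vec}Q,0,\dots,0)$. There $E$ is the matrix of the ODE, and $F_1,F_2$ encode its boundary conditions. Corollary 2 of [1] decides when this matrix is nonsingular. Theorem 1 and the bijection described after (5) give the following strengthening.

**Corollary 1.** *For every system of the form (3), $\dim\ker(F_1+F_2e^{Eh})=\nu$. The linear system is consistent if and only if $Q$ satisfies (10).*

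The two examples below show that the restrictions on $N$ in Theorem 1 cannot be removed.

**Example 1 (incommensurate delays).** Let $\alpha>0$ be irrational, and let $R_\theta$ be the planar rotation through $\theta$. Take $n=3$ and

$$
N=\operatorname{diag}(eR_\theta,0)\,\delta_1+\operatorname{diag}(0,0,e^{-\alpha})\,\delta_\alpha,\qquad A=-2D.
$$

*The uniform spectrum condition fails for every $\theta$. Nevertheless, for almost every $\theta$ the DDEc has a unique continuous solution for all symmetric $Q$. For a residual set of $\theta$, the spectrum condition holds but the DDEc has no solution for some symmetric $Q$.*

To prove this, note that

$$
M(s)=(s+2)\operatorname{diag}\big(I_2-e^{1-s}R_\theta,\ 1-e^{-\alpha(1+s)}\big).
$$

The roots are $-2$, $1\pm i\theta+2\pi ik$ and $-1+2\pi ik/\alpha$, with $k\in\mathbb Z$. Each diagonal block satisfies the uniform condition. The whole system does not, since $\alpha$ is irrational. Put

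$$
\lambda_k=1+i(\theta+2\pi k),\qquad \varepsilon_k=1-e^{i\alpha(\theta+2\pi k)},
$$

$$
m_1(s)=(s+2)(1-e^{1+i\theta-s}),\qquad m_2(s)=(s+2)(1-e^{-\alpha(1+s)}).
$$

Then $m_1(\lambda_k)=0$, $m_1'(\lambda_k)=2+\lambda_k$ and $m_2(-\lambda_k)=(2-\lambda_k)\varepsilon_k$. The spectrum condition says that no $\varepsilon_k$ vanishes, and it excludes only countably many $\theta$.

*Existence.* The series $\sum_k(\langle k\rangle^2|\varepsilon_k|)^{-2/3}$ is locally integrable in $\theta$. Hence $\sum_k(\langle k\rangle^2|\varepsilon_k|)^{-1}<\infty$ for almost every $\theta$. For such $\theta$ the function

$$
z(\tau)=\frac1{2\pi}\int\frac{e^{i\omega\tau}\,d\omega}{m_2(-i\omega)m_1(i\omega)}+\sum_k\frac{e^{\lambda_k\tau}}{(4-\lambda_k^2)\varepsilon_k}
$$

is continuous. Let $\Delta_j$ be the distribution with transform $m_j$, and let $\Phi_j$ be its convolution inverse supported in $[0,\infty)$.

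Convolution with $\Delta_1$ annihilates the series. Since $\Phi_2$ decays exponentially, it follows that $z*\Delta_1=\Phi_2^\sharp$. Next, $\Delta_2^\sharp*z$ is the inverse transform of $1/m_1$ along the imaginary axis, plus $\sum_ke^{\lambda_k\tau}/m_1'(\lambda_k)$. Pair this with a test function and move the line to $\operatorname{Re}s=\beta$, using horizontal segments midway between the poles. This gives $\Delta_2^\sharp*z=\Phi_1$.

Choose $w=(1,\pm i)$ with $wR_\theta=e^{i\theta}w$, and let $e_1,e_2,e_3$ be the standard basis. Then $Z=z\,e_3(w,0)$ satisfies (6) with $Q=e_3(w,0)$. Its real and imaginary parts, and their images under $\sharp$, handle all off-diagonal blocks of $Q$. Theorem 1 handles the diagonal blocks. Theorem 2 and its proof then give a unique solution of the DDEc.

*Nonexistence.* Take $Q=e_1e_3^\top+e_3e_1^\top$ and a vector $u=(1,\pm i,0)^\top$ with $M(\lambda_k)u=0$. If a solution exists, Lemma 2 gives

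$$
1=|e_3^\top Qu|=|m_2(-\lambda_k)|\,|e_3^\top\hat X(\lambda_k)u|\le C\langle k\rangle^2|\varepsilon_k|.
$$

This is impossible if $\inf_k\langle k\rangle^2|\varepsilon_k|=0$. The set of such $\theta$ is a $G_\delta$ containing the dense set $2\pi\mathbb Z+(2\pi/\alpha)\mathbb Z$, so it is residual. It stays residual after the countably many $\theta$ violating the spectrum condition are removed. ∎

Rescaling time in Example 1 and applying Theorem 2 shows exactly how far the single-delay criterion of [2] extends in the class of continuous solutions.

**Corollary 2.** *Fix $h_1,\dots,h_m>0$. The following are equivalent:*

- *for every system (1) with $N$ supported on $\{h_1,\dots,h_m\}$, the DDEc is uniquely solvable for all symmetric $Q$ exactly when the uniform spectrum condition holds;*
- *the delays $h_1,\dots,h_m$ are commensurate.*

**Example 2 (singular continuous delays).** *There is a scalar system satisfying the uniform spectrum condition whose solution for $Q=1$ is not a BV solution.*

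By the Wiener–Pitt phenomenon [15], [16], some complex measure on $\mathbb R/\mathbb Z$ has Fourier coefficients bounded away from zero but has no inverse in the measure algebra. Convolve it with its reflection, its conjugate and its conjugate reflection, and rescale. The result is a noninvertible measure $\delta-m$, where $m$ is real and even and has all Fourier coefficients in $[0,q]$ for some $q<1$.

Let $\tilde m$ be the periodic lift of $m$ to $\mathbb R$, and let $w(t)=\max(0,1-|t|)$. Put

$$
N=\delta_2*(w\tilde m),\qquad A=-D.
$$

The numbers $\hat w(i\omega+2\pi ik)$, $k\in\mathbb Z$, are nonnegative and sum to $1$ by Poisson's formula. The Fourier transform of $w\tilde m$ is therefore an average of the Fourier coefficients of $m$, and $|\hat N(i\omega)|\le q$. The Phragmén–Lindelöf principle extends this bound to $\operatorname{Re}s\ge0$. Since $\hat N'$ is bounded in strips, $|\hat N|<1$ on some half-plane $\operatorname{Re}s\ge-\varepsilon$. As $M=(s+1)(1-\hat N)$, the uniform condition holds.

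If the solution for $Q=1$ were BV, Lemma 2 would give the identity of finite measures

$$
D^\sharp*(X-X')+(Y+Y')*D=\delta.
$$

Project it to $\mathbb R/\mathbb Z$. Because $\sum_jw(t+j)=1$ and $m$ is even, both $D$ and $D^\sharp$ project to $\delta-m$. This makes $\delta-m$ invertible, a contradiction. ∎

## V. Conclusion

For every system (1), the spectrum condition characterizes uniqueness of the Lyapunov matrix, and its uniform version characterizes the existence of a regular one for all weights. For separated spectra, which include those of all retarded systems, the admissible weights and the dimension of the solution set are also determined. We have not given a general criterion for merely continuous solutions when the spectrum is not separated. Example 1 shows that such a criterion must depend on the rate at which pairs of roots become opposite.
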